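# HOW ROUGH CAN A SET OF OPTIMA BE? A SHARP HÖLDER BARRIER BETWEEN WEAK-QUASI-STRONG-CONVEXITY AND THE POLYAK-ŁOJASIEWICZ INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study functions with Lipschitz gradient whose set of optima need not be convex. Under weak-quasi-strong-convexity (WQSC), any two optima are joined by a path of optima that is Hölder continuous with an exponent larger than $1/2$. This threshold is sharp: for every $H\in(1/2,1)$ there is a WQSC function, in some finite dimension, whose optima form a curve on which no exponent above $H$ is possible. Under the Polyak-Łojasiewicz (PL) inequality, every $H\in(0,1)$ occurs. Consequently, there is a PL function that no surjective, locally Lipschitz reparametrization makes WQSC, whatever the number of parameters.

## 1 INTRODUCTION AND BACKGROUND

Let $f:\mathbb R^n\to\mathbb R$ be differentiable, with minimum $f^*$ attained on a nonempty set $X^*$. One step of gradient descent with step size $\eta>0$ is

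$$\tilde x=x-\eta\nabla f(x).\tag{1}$$

Its progress can be measured by $f(x)-f^*$ or by $\delta(x):=\operatorname{dist}(x,X^*)$. We write $x_p$ for a point of $X^*$ nearest to $x$, and call it a projection. The function is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz. In that case

$$\frac1{2L}\|\nabla f(x)\|^2\le f(x)-f^*\le\frac L2\delta(x)^2.\tag{2}$$

The paper [CLC] attaches one condition to each measure of progress. For $L$-smooth functions, contraction of function values is equivalent to the PL inequality $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$. If $X^*$ is convex, contraction of distances, by an amount proportional to $\eta$ for all small $\eta$, is equivalent to the following stronger property.

**Definition 1** (WQSC). *The function $f$ is $(a,\mu)$-WQSC in an open set $E$, where $a,\mu>0$, if*

$$f(x)-f^*\le\frac1a\langle\nabla f(x),x-x_p\rangle-\frac\mu2\|x-x_p\|^2\tag{3}$$

*for all $x\in E$ and all projections $x_p$. By default, $E=\mathbb R^n$.*

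**Remark:** Unlike [CLC], we do not assume that $X^*$ is convex. For $C^1$ functions, it is equivalent to require (3) for just one projection of each point. Indeed, points strictly between $x$ and $x_p$ have $x_p$ as their only projection, and we can let them tend to $x$.

We mostly use WQSC through the contraction property

$$\|\tilde x-x_p\|^2\le(1-c)\|x-x_p\|^2\quad\text{for all projections }x_p,\tag{4}$$

which implies $\delta(\tilde x)^2\le(1-c)\delta(x)^2$. The link is standard; compare Proposition 4 of [CLC] and Zhang (2018).

**Proposition 2.** *(i) If $f$ is $(a,\mu)$-WQSC in $E$ and the first inequality of (2) holds in $E$, then (4) holds in $E$ with $\eta=a/L$ and $c=a^2\mu/L$.*

*(ii) If $f$ is $L$-smooth and $\langle\nabla f(x),x-x_p\rangle\ge\nu\delta(x)^2$ for some $\nu>0$ and all $x,x_p$, then $f$ is $(\nu/L,L)$-WQSC. This secant inequality follows from (4), with $\nu=c/(2\eta)$.*

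*Proof.* Put $g=\nabla f(x)$. Then (4) is equivalent to

$$2\eta\langle g,x-x_p\rangle\ge c\,\delta(x)^2+\eta^2\|g\|^2.\tag{5}$$

For (i), insert the first inequality of (2) in (3) and multiply by $2a^2/L$. For (ii), the second inequality of (2) gives $f(x)-f^*+\frac L2\delta(x)^2\le L\delta(x)^2\le\frac L\nu\langle g,x-x_p\rangle$. $\square$

The sets of optima in our examples are curves of the following kind.

**Definition 3** (Snowflake). *For $H\in(0,1]$, an $H$-snowflake is the image of a map $w:\mathbb R\to\mathbb R^N$ that satisfies, for some $C\ge1$ and all $s,s'$,*

$$C^{-1}|s-s'|^H\le\|w(s)-w(s')\|\le C|s-s'|^H.$$

An $H$-snowflake is closed, is homeomorphic to $\mathbb R$ and has Hausdorff dimension $1/H$. A path $\pi$ in it that is Hölder with exponent $H'>H$ must be constant, because $w^{-1}\circ\pi$ is Hölder with exponent $H'/H>1$.

**Contribution:** The remark after Definition 2 of [CLC] leaves open whether convexity of $X^*$ is needed. Convexity says that any two optima are joined by a segment of optima. We find what remains of this property without the assumption. All examples below have Lipschitz gradients, and their ambient dimension may depend on the parameters.

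- For $L$-smooth WQSC functions, any two optima are joined by a Hölder path of optima with an explicit, dimension-free exponent above $1/2$ (Theorem 5).
- For every $H\in(1/2,1)$, some $H$-snowflake is the set of optima of a WQSC function (Theorem 11). Hence $1/2$ cannot be improved.
- For every $H\in(0,1)$, some $H$-snowflake is the set of optima of a PL function (Theorem 14).

Thus the possible Hausdorff dimensions of a curve of optima are exactly $[1,2)$ under WQSC and exactly $[1,\infty)$ under PL.

Appendix A deduces that reparametrization cannot always turn PL into WQSC. Appendix B shows that, for $L$-smooth $f$, a contraction $\delta(\tilde x)^2\le(1-c)\delta(x)^2$ at one step size implies WQSC when $c>3\eta^2L^2$. An example shows that this threshold is optimal up to the constant.

## 2 RELATED WORK

Necessary conditions for contraction of distances were obtained by Zhang (2018) for convex functions, by Alimisis (2024) for a unique optimum, and in [CLC] for a convex set of optima. In all three settings, the optima are joined by segments.

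The closest results on the shape of $X^*$ assume more derivatives. For $C^2$ functions, Rebjock & Boumal (2024) show that PL makes $X^*$ a submanifold and is locally equivalent to the secant inequality. For $C^\infty$ globally PL functions on $\mathbb R^n$, Boumal, Criscitiello & Rebjock (2026, Corollary 1.9) show that adding one variable and applying a diffeomorphism gives a convex quadratic. Our Corollary 15 shows that, with only a Lipschitz gradient, even WQSC may be out of reach of such transformations.

With less regularity, PL still implies connectedness (see Thoma, Shen & He, 2026), which says nothing about the regularity of paths. For a nonsmooth version of PL, every nonempty closed set is a set of optima (Garrigos, 2023). We are not aware of an earlier statement of the threshold $1/2$, or of the resulting separation between PL and WQSC.

Our tools are borrowed from other areas. The smoothing in Lemma 7 is that of Lasry & Lions (1986). Sets that stay close to their own convex combinations go back to Michael (1959). Relations between this property and the slope of the distance function appear in geometric inference (Chazal, Cohen-Steiner & Lieutier, 2009; Attali, Lieutier & Salinas, 2013), and the midpoint estimate in Theorem 5 and the first step of Lemma 8 are of that type. Building paths from approximate midpoints is classical. Lemma 9 is known (Kahane, 1981; Talagrand, 1992), and we prove it by recycling coordinates as in Assouad (1983). Moment inequalities such as (9), and their proof by interpolation, are also known (see Naor & Oleszkiewicz, 2020).

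## 3 NECESSITY OF HÖLDER CONNECTIVITY UNDER WQSC

We first show how approximate midpoints produce a path.

**Lemma 4.** *Let $S\subseteq\mathbb R^n$ be closed, $p,q\in S$ and $k\in[0,1)$. Assume that*

$$\operatorname{dist}\Big(\frac{p'+q'}2,S\Big)\le k\,\frac{\|p'-q'\|}2\tag{6}$$

*for all $p',q'\in S$ within distance $\frac2{1-k}\|p-q\|$ of $p$. Put $H=1-\frac12\log_2(1+k^2)$. Then there is a path $\pi:[0,1]\to S$ from $p$ to $q$ with*

$$\|\pi(s)-\pi(s')\|\le\frac{16}{(1-k)^2}\,\|p-q\|\,|s-s'|^H.$$

*Proof.* We may assume $\|p-q\|=1$. Set $D=1/H\in[1,2)$, $\pi(0)=p$ and $\pi(1)=q$. We subdivide $[0,1]$ recursively, maintaining the following property: for each interval $I$, the values $p',q'$ at its endpoints are at a distance $d>0$ with $d^D\le|I|$.

Given such an interval, let $m\in S$ be nearest to $(p'+q')/2$. Put $d_1=\|p'-m\|$ and $d_2=\|m-q'\|$. By (6), the triangle inequality and the parallelogram law,

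$$\frac{1-k}2d\le d_i\le\frac{1+k}2d,\qquad\frac{d_1^2+d_2^2}2\le\frac{1+k^2}4d^2=2^{-2H}d^2.$$

Since $D\le2$, concavity gives $d_1^D+d_2^D\le2(2^{-2H}d^2)^{D/2}=d^D$. Split $I$ in the ratio $d_1^D:d_2^D$ and assign the value $m$ to the division point. Both pieces inherit the property. Each has length at least $\beta|I|$, where $\beta=((1-k)/2)^D$, so the division points are dense.

Distances between neighbouring values shrink by a factor of at most $(1+k)/2$ per generation. Summing a geometric series, all values assigned in $I$ lie within $2d/(1-k)$ of $p'$. Taking $I=[0,1]$ shows inductively that (6) is available at every step. It also follows that the values in $I$ have diameter at most $4|I|^H/(1-k)$.

Let $s<s'$ be division points. The maximal intervals of the construction with length at most $(s'-s)/\beta$ partition $[0,1]$, and each has length at least $s'-s$. So $s$ and $s'$ lie in one such interval or in two adjacent ones. Therefore

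$$\|\pi(s)-\pi(s')\|\le\frac8{1-k}\Big(\frac{s'-s}\beta\Big)^H=\frac{16}{(1-k)^2}(s'-s)^H.$$

As $S$ is closed, $\pi$ extends by continuity to a path in $S$. $\square$

We can now state the barrier.

**Theorem 5.** *Let $f:\mathbb R^n\to\mathbb R$ be differentiable and attain its minimum. Assume that (4) holds for all $x$, with some $\eta>0$ and $c\in(0,1)$. Then any two optima are joined by a path in $X^*$ that is Hölder with exponent*

$$H=1-\tfrac12\log_2(2-c)>\tfrac12.$$

*If (4) holds only in a neighbourhood of an optimum $p_0$, the conclusion holds for any two optima sufficiently close to $p_0$.*

*Proof.* Let $y\notin X^*$ and $g=\nabla f(y)$. By (5), $g\ne0$, and the arithmetic-geometric mean inequality gives

$$\langle g,y-y_p\rangle\ge\sqrt c\,\|g\|\,\delta(y)\quad\text{for all projections }y_p.$$

By Danskin's theorem, the one-sided derivative of $\delta$ at $y$ in a direction $v$ is $\min_{y_p}\langle v,y-y_p\rangle/\delta(y)$. Hence $\delta$ increases at rate at least $\sqrt c$ in the direction $g/\|g\|$.

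Take distinct $p',q'\in X^*$, with midpoint $z$ and half-distance $b$. For every $y$,

$$\delta(y)^2\le\tfrac12\big(\|y-p'\|^2+\|y-q'\|^2\big)=b^2+\|y-z\|^2.$$

Suppose that $\delta(z)>0$. Fix $0<\theta<\sqrt c$, put $R=b\theta/\sqrt{1-\theta^2}$, and maximize $\delta(y)-\theta\|y-z\|$ over the ball $\|y-z\|\le R$. A maximizer satisfies $\delta(y)\ge\delta(z)>0$. It cannot be interior, since the direction found above would increase the objective. Consequently

$$\delta(z)\le\sqrt{b^2+R^2}-\theta R=b\sqrt{1-\theta^2}.$$

Letting $\theta\to\sqrt c$ proves (6) with $k=\sqrt{1-c}$, and Lemma 4 applies.

We used (4) only within distance $b\sqrt{c/(1-c)}$ of $z$. Lemma 4 uses only pairs within a fixed multiple of $\|p-q\|$ from $p$. This proves the local statement. $\square$

By Proposition 2, the theorem covers every $L$-smooth WQSC function. If $X^*$ is homeomorphic to an interval, each of its compact subarcs lies in the image of an $H$-Hölder path. The Hausdorff dimension of $X^*$ is then at most $1/H<2$, for any $n$.

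**Remark:** The proof never uses that $x-\tilde x$ is a multiple of a gradient. The same barrier holds for any algorithm whose update satisfies (4).

There is also a version in terms of the lower curvature bound discussed in Section 3 of [CLC]. We will see that its exponent is exactly optimal.

**Proposition 6.** *Let $f$ be differentiable and attain its minimum. Suppose that $0\le\ell<\gamma$ and that, for all $x,y$,*

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\frac\ell2\|y-x\|^2,\qquad f(x)-f^*\ge\frac\gamma2\delta(x)^2.\tag{7}$$

*Then any two optima are joined by a path in $X^*$ with Hölder exponent $1-\frac12\log_2(1+\ell/\gamma)$.*

*Proof.* With the notation above, take $x=z$ and average the first inequality over $y=p'$ and $y=q'$. This gives $f(z)-f^*\le\ell b^2/2$. The second inequality then gives (6) with $k^2=\ell/\gamma$. $\square$

## 4 TIGHTNESS OF THE EXPONENT 1/2

We first explain how to build a smooth function with prescribed optima. Throughout, random points take finitely many values.

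Let $K\subseteq\mathbb R^N$ be nonempty and closed, let $h:K\to[0,\infty)$ be continuous with at least one zero, and let $t\in(0,1)$. Define

$$F(y)=\min_{q\in K}\big\{\|y-q\|^2+h(q)\big\},\qquad f_t(x)=\frac12\max_{y\in\mathbb R^N}\Big\{F(y)-\frac{\|y-x\|^2}t\Big\}.$$

For a random point $Q$ of $K$, write $V(Q)=\mathbb E\|Q-\mathbb EQ\|^2+\mathbb Eh(Q)$. The function $\sqrt F$ is $1$-Lipschitz, since it is the distance from $(y,0)$ to the graph of $\sqrt h$. This section needs only $h=0$; general $h$ is used in Section 5.

**Lemma 7.** *(i) The function $f_t$ is $L$-smooth with $L=\max\{1/t,1/(1-t)\}$, and satisfies the first inequality of (7) with $\ell=1/t$. Moreover $F\le2f_t\le F/(1-t)$, so its minimum is $0$ and its optima are the zeros of $h$.*

*(ii) Fix $x$ and put $g=\nabla f_t(x)$. The maximizer defining $f_t(x)$ is $y=x+tg$. There is a random point $Q$, supported on the minimizers defining $F(y)$, whose mean $z$ satisfies*

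$$y-z=g,\qquad F(y)=V(Q)+\|g\|^2,\qquad2f_t(x)=V(Q)+(1-t)\|g\|^2.$$

*(iii) If $h=0$, then $\langle g,x-x_p\rangle\ge(1-t)\|g\|^2$ for all projections $x_p$ of $x$ onto $K$.*

*Proof.* Write $F(y)=\|y\|^2-2\phi(y)$, where

$$\phi(y)=\max_{q\in K}\big\{\langle y,q\rangle-\tfrac12\|q\|^2-\tfrac12h(q)\big\}.$$

This function is finite and convex. Locally the maximum ranges over a compact set, so $\partial\phi(y)$ is the convex hull of the points attaining it.

The function $G=\phi+\frac{1-t}{2t}\|\cdot\|^2$ is $\frac{1-t}t$-strongly convex. Its conjugate $G^*$ is therefore convex and $\frac t{1-t}$-smooth. Since

$$f_t(x)=G^*(x/t)-\|x\|^2/(2t),$$

the gradient of $f_t$ is Lipschitz, and its Hessian has eigenvalues in $[-1/t,1/(1-t)]$ wherever it exists. Choosing $y=x$ gives $2f_t\ge F$. The upper bound follows from

$$F(y)\le\big(\sqrt{F(x)}+\|y-x\|\big)^2\le\frac{F(x)}{1-t}+\frac{\|y-x\|^2}t.$$

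This proves (i).

The maximizer is $y=\nabla G^*(x/t)$, so $g=(y-x)/t$. The condition $x/t\in\partial G(y)$ reads $y-g\in\partial\phi(y)$, which provides $Q$. Averaging $F(y)=\|y-Q\|^2+h(Q)$ gives the second identity in (ii). Subtracting $t\|g\|^2$ gives the third.

If $h=0$, then $F=\delta^2$. Using $x-z=(1-t)g$, we have

$$\delta(x)^2\le\mathbb E\|x-Q\|^2=V(Q)+(1-t)^2\|g\|^2,$$

$$V(Q)+\|g\|^2=\delta(y)^2\le\|y-x_p\|^2=\delta(x)^2+2t\langle g,x-x_p\rangle+t^2\|g\|^2.$$

Adding these inequalities and dividing by $2t$ proves (iii). $\square$

The next lemma reduces convergence guarantees for $f_t$ to an inequality about averages in $K$.

**Lemma 8.** *Assume that, for some $k\in[0,1)$,*

$$F(\mathbb EQ)\le k^2V(Q)\quad\text{for every random point }Q\text{ of }K.\tag{8}$$

*Put $\theta=(1-k^2)/(1+k^2)$. Then $f_t$ is PL with constant $\theta^2$. If $h=0$, then $f_t$ is also WQSC, satisfies (4) with $\eta=1-t$ and $c=(1-t)^2\theta^2$, and satisfies (7) with $\ell=1/t$ and $\gamma=1/(k^2+1-t)$.*

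*Proof.* Use the notation of Lemma 7(ii) and put $R=\sqrt{F(y)}\ge\|g\|$. Since $\sqrt F$ is $1$-Lipschitz,

$$R-\|g\|\le\sqrt{F(z)}\le k\sqrt{R^2-\|g\|^2}.$$

It follows that $R-\|g\|\le k^2(R+\|g\|)$, that is, $\|g\|\ge\theta R$. As $R^2\ge2f_t(x)$, this is the PL inequality.

Let $h=0$. Then $\|g\|\ge\theta\delta(x)$, and Lemma 7(iii) gives

$$\|x-(1-t)g-x_p\|^2\le\delta(x)^2-(1-t)^2\|g\|^2.$$

This proves (4), and WQSC follows from Proposition 2(ii). Finally, $\delta(x)\le\delta(z)+\|x-z\|\le k\sqrt{V(Q)}+(1-t)\|g\|$. By Cauchy-Schwarz, $\delta(x)^2\le(k^2+1-t)\,2f_t(x)$. $\square$

It remains to find snowflakes satisfying (8). We need their distortion to be close to $1$.

**Lemma 9.** *For $H\in(0,1)$ and $\varepsilon>0$, there are $N$ and $w:\mathbb R\to\mathbb R^N$ such that, for all $s,s'$,*

$$|s-s'|^{2H}\le\|w(s)-w(s')\|^2\le(1+\varepsilon)|s-s'|^{2H}.$$

*Proof.* For $\Delta>0$ and $j\in\mathbb Z$, define $v_j(s)=e^{-Hj\Delta}\big(\exp(ie^{j\Delta}s)-1\big)\in\mathbb C$. If $u=|s-s'|>0$ and $\tau_j=j\Delta+\log u$, then

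$$|v_j(s)-v_j(s')|=u^H\Psi(\tau_j),\qquad\Psi(\tau):=2e^{-H\tau}|\sin(e^\tau/2)|.$$

The function $\Psi$ is continuous, and $\Psi(\tau)\le2e^{-\omega|\tau|}$ with $\omega=\min\{H,1-H\}$. So the Riemann sums $\Delta\sum_j\Psi(\tau_j)^2$ converge to $J=\int\Psi^2\in(0,\infty)$ as $\Delta\to0$, uniformly in $u$.

Define $w_0:\mathbb R\to\mathbb C^M$ by letting its $m$-th coordinate be the absolutely convergent sum of the $v_j$ with $j\equiv m\pmod M$. Distinct indices in one coordinate satisfy $|\tau_j|+|\tau_{j'}|\ge M\Delta$. Bounding the cross terms, we get

$$\Big|u^{-2H}\|w_0(s)-w_0(s')\|^2-\sum_j\Psi(\tau_j)^2\Big|\le4e^{-\omega M\Delta/2}\Big(\sum_je^{-\omega|\tau_j|/2}\Big)^2.$$

For fixed $\Delta$, the right side tends to $0$ as $M\to\infty$, uniformly in $u$. Choosing first $\Delta$ and then $M$ makes $\Delta u^{-2H}\|w_0(s)-w_0(s')\|^2$ uniformly as close to $J$ as we wish. A suitable multiple of $w_0$ is the required map. $\square$

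**Lemma 10.** *Let $H\in(1/2,1)$ and $r=2H$. Choose $\varepsilon>0$ so small that $k:=\sqrt{(1+\varepsilon)2^{2-r}-1}<1$. With $w$ from Lemma 9, define $W(x)=(w(x_1),\dots,w(x_n))$ on $\mathbb R^n$. For a random point $T$ of $\mathbb R^n$, put*

$$\bar x=\mathbb ET,\qquad z=\mathbb EW(T),\qquad\sigma^2=\mathbb E\|W(T)-z\|^2.$$

*Then $\mathbb E\|T-\bar x\|_r^r\le2^{2-r}\sigma^2$ and $\|W(\bar x)-z\|\le k\sigma$.*

*Proof.* We first show that independent copies $U,U'$ of a real random variable satisfy

$$\mathbb E|U-\mathbb EU|^r\le2^{1-r}\,\mathbb E|U-U'|^r.\tag{9}$$

Consider the operator $(A\psi)(U)=\frac12\mathbb E[\psi(U,U')-\psi(U',U)\mid U]$. Its norm between the $L^1$ spaces is at most $1$. Its adjoint maps $\zeta(U)$ to $\frac12(\zeta(U)-\zeta(U'))$, whose squared $L^2$ norm is $\frac12\operatorname{Var}\zeta(U)$. So its norm between the $L^2$ spaces is at most $2^{-1/2}$. By the Riesz-Thorin theorem, its norm between the $L^r$ spaces is at most $2^{1/r-1}$. Taking $\psi(U,U')=U-U'$ gives (9).

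Let $T'$ be an independent copy of $T$. Summing (9) over the coordinates,

$$\mathbb E\|T-\bar x\|_r^r\le2^{1-r}\,\mathbb E\|W(T)-W(T')\|^2=2^{2-r}\sigma^2.$$

The second claim follows from

$$\|W(\bar x)-z\|^2+\sigma^2=\mathbb E\|W(T)-W(\bar x)\|^2\le(1+\varepsilon)2^{2-r}\sigma^2.\qquad\square$$

**Theorem 11.** *For every $H\in(1/2,1)$ there are $N$, $L$ and an $L$-smooth WQSC function on $\mathbb R^N$ whose set of optima is an $H$-snowflake. It can be chosen to have either one of the following properties:*

*(i) it satisfies (4) for some $\eta$, with any prescribed $0<c<(2^{2H-1}-1)^2$;*

*(ii) it satisfies (7) with $\ell/\gamma\le\rho$, for any prescribed $\rho>4^{1-H}-1$.*

*Proof.* Take $K=w(\mathbb R)$ and $h=0$. Lemma 10 with $n=1$ verifies (8), so Lemmas 7 and 8 apply to $f_t$. As $\varepsilon\to0$, we have $k^2\to4^{1-H}-1$ and $\theta\to2^{2H-1}-1$. For (i), take $\varepsilon$ and $t$ small. For (ii), take $\varepsilon$ and $1-t$ small. $\square$

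We now compare the examples with the guarantees of Section 3. The *best exponent* of a class of functions is the supremum of the $H$ such that, for every function in the class, any two optima are joined by an $H$-Hölder path of optima.

**Corollary 12.** *Consider functions with Lipschitz gradient that attain their minimum, in all finite dimensions, and let $c,\rho\in(0,1)$.*

*(i) The best exponent for WQSC functions is exactly $1/2$.*

*(ii) The best exponent under (7) with $\ell/\gamma\le\rho$ is exactly $1-\frac12\log_2(1+\rho)$.*

*(iii) The best exponent $H^*(c)$ for functions satisfying (4) with some step size obeys*

$$1-\tfrac12\log_2(2-c)\le H^*(c)\le\tfrac12+\tfrac12\log_2(1+\sqrt c).$$

*Proof.* The lower bounds follow from Theorem 5 and Proposition 6. For each $H<1$ above the claimed upper bound, Theorem 11 gives a member of the class whose optima form an $H$-snowflake. No larger exponent is possible on that set. $\square$

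**Remark:** Part (iii) gives $1-H^*(c)=\Theta(1-c)$ as $c\to1$. In particular, gradient descent may divide the distance to $X^*$ by any prescribed factor at every step, while no two distinct optima are joined by a path of optima of finite length. As $c\to0$, the bounds place $H^*(c)-1/2$ between constant multiples of $c$ and $\sqrt c$. We do not determine its order there.

## 5 ABSENCE OF A BARRIER UNDER THE PL CONDITION

Lemma 10 needs $H>1/2$. We get below this value by showing that the class of sets of optima of PL functions is preserved by the map $W$, which can therefore be applied repeatedly.

**Proposition 13.** *Let $f:\mathbb R^n\to\mathbb R$ be $L$-smooth and PL, with set of optima $X^*$. Let $H\in(1/2,1)$ and let $W$ be as in Lemma 10. Then $W(X^*)$ is the set of optima of a PL function with Lipschitz gradient.*

*Proof.* We normalize so that $f^*=0$, $L=1$ and the PL constant satisfies $\mu\le1$. Keep $r$ and $k$ from Lemma 10, and note that $k<1$ forces $1+\varepsilon<2$. Define

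$$\varphi=f^H,\qquad\lambda=\frac{1-k}{12},\qquad K=W(\mathbb R^n),\qquad h(W(x))=\lambda\varphi(x).$$

The set $K$ is closed, and $h$ is continuous with zero set $W(X^*)$. By Lemmas 7 and 8, it suffices to verify (8) with some constant below $1$.

*Step 1: an approximate Jensen inequality.* We claim that for every $x$ there is a vector $\xi$ with

$$\varphi(x+v)\ge\varphi(x)+\langle\xi,v\rangle-3\|v\|^r\quad\text{for all }v.\tag{10}$$

Put $b=\sqrt{f(x)}$. If $b=0$, take $\xi=0$. Otherwise take $\xi=Hb^{r-2}\nabla f(x)$. By (2), $\|\nabla f(x)\|\le\sqrt2\,b$, so $\|\xi\|\le\sqrt2\,b^{r-1}$. If $\|v\|\ge b$, the right side of (10) is negative and there is nothing to prove.

If $\|v\|<b$, write $f(x+v)=b^2(1+u)$ with $u\ge-1$. Smoothness gives

$$\Big|u-\frac{\langle\nabla f(x),v\rangle}{b^2}\Big|\le\frac{\|v\|^2}{2b^2},\qquad|u|\le\frac{2\|v\|}b.$$

Bernoulli's inequality $(1+u)^{1-H}\le1+(1-H)u$ implies

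$$(1+u)^H\ge\frac{1+u}{1+(1-H)u}\ge(1+u)\big(1-(1-H)u\big)\ge1+Hu-\frac{u^2}2.$$

Hence $\varphi(x+v)\ge\varphi(x)+\langle\xi,v\rangle-\frac52b^{r-2}\|v\|^2$. As $b^{r-2}\|v\|^2\le\|v\|^r$, this proves (10).

Now let $Q=W(T)$ be a random point of $K$, with $\bar x,z,\sigma$ as in Lemma 10. Apply (10) at $\bar x$ with $v=T-\bar x$ and take expectations. Since $\|v\|\le\|v\|_r$,

$$\varphi(\bar x)\le\mathbb E\varphi(T)+6\sigma^2.\tag{11}$$

*Step 2: a short gradient step.* Let $x'=\bar x-\eta\nabla f(\bar x)$ with $0<\eta\le1$. Smoothness and PL give $f(x')\le(1-\eta\mu)f(\bar x)$. Together with Lemma 9 and $\|\nabla f\|^r\le2\varphi$, this yields

$$\varphi(x')\le\Big(1-\frac{\eta\mu}2\Big)\varphi(\bar x),\qquad\|W(x')-W(\bar x)\|^2\le4n\eta^r\varphi(\bar x).$$

The gain is of order $\eta$ and the cost is of order $\eta^r$. Since $r>1$, we can fix $\eta$, independently of $T$, with $4n\eta^r/(1-k)\le\lambda\eta\mu/4$.

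*Step 3: combining the estimates.* Use $W(x')$ as a candidate in the minimum defining $F(z)$. By Lemma 10, Step 2 and (11),

$$\begin{aligned}
F(z)&\le\frac{\|z-W(\bar x)\|^2}k+\frac{\|W(\bar x)-W(x')\|^2}{1-k}+\lambda\varphi(x')\\
&\le k\sigma^2+\Big(1-\frac{\eta\mu}4\Big)\lambda\varphi(\bar x)\\
&\le\frac{1+k}2\sigma^2+\Big(1-\frac{\eta\mu}4\Big)\mathbb Eh(Q).
\end{aligned}$$

Both coefficients are below $1$ and independent of $Q$. Since $V(Q)=\sigma^2+\mathbb Eh(Q)$, this proves (8). $\square$

**Theorem 14.** *For every $H\in(0,1)$ there are $N$, $L$ and an $L$-smooth PL function on $\mathbb R^N$ whose set of optima is an $H$-snowflake.*

*Proof.* Choose an integer $m$ with $H^{1/m}>1/2$. Start from the zero function on $\mathbb R$ and apply Proposition 13 $m$ times, with exponent $H^{1/m}$. Each application raises distances between optima to this power, up to constant factors. $\square$

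## 6 CONCLUSION

WQSC forces the optima of a smooth function to be connected with Hölder exponent above $1/2$, while PL imposes no universal exponent. Three questions remain open.

- What is the exact value of $H^*(c)$ in Corollary 12(iii)?
- What is the smallest ambient dimension in which our examples exist? We made no attempt to control it.
- Does the barrier persist if we only assume $\delta(\tilde x)^2\le(1-c)\delta(x)^2$ at one step size, with $c\le3\eta^2L^2$? Appendix B shows that this assumption is strictly weaker than WQSC.

## REFERENCES

[CLC] Characterizing linear convergence in optimization: Polyak-Łojasiewicz inequality and weak-quasi-strong-convexity. Manuscript.

F. Alimisis. Characterization of optimization problems that are solvable iteratively with linear convergence. arXiv:2402.12090, 2024.

P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.

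D. Attali, A. Lieutier, D. Salinas. Vietoris-Rips complexes also provide topologically correct reconstructions of sampled shapes. *Comput. Geom.*, 2013.

N. Boumal, C. Criscitiello, Q. Rebjock. Smooth, globally Polyak-Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.

F. Chazal, D. Cohen-Steiner, A. Lieutier. A sampling theory for compact sets in Euclidean space. *Discrete Comput. Geom.*, 2009.

G. Garrigos. Square distance functions are Polyak-Łojasiewicz and vice-versa. Preprint, 2023.

J.-P. Kahane. Hélices et quasi-hélices. In *Mathematical Analysis and Applications, Part B*, 1981.

J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.

E. Michael. Paraconvex sets. *Math. Scand.*, 1959.

A. Naor, K. Oleszkiewicz. Moments of the distance between independent random vectors. In *Geometric Aspects of Functional Analysis*, 2020.

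Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. *Math. Program.*, 2024.

M. Talagrand. Approximating a helix in finitely many dimensions. *Ann. Inst. H. Poincaré Probab. Statist.*, 1992.

V. Thoma, Z. Shen, N. He. On the connectedness of sublevel sets in invex optimization. arXiv:2604.12045, 2026.

H. Zhang. New analysis of linear convergence of gradient-type methods via unifying error bound conditions. arXiv:1606.00269, 2018 version.

## A A COROLLARY ABOUT OVER-PARAMETRIZATION

One might hope that every PL problem becomes WQSC after a substitution $x=\Phi(u)$, perhaps with many more parameters. Locally Lipschitz maps preserve Hölder exponents of paths, so our results rule this out.

**Corollary 15.** *There is an $L$-smooth PL function $f:\mathbb R^N\to\mathbb R$ with the following property. Let $m$ be arbitrary, let $\Phi:\mathbb R^m\to\mathbb R^N$ be surjective and locally Lipschitz, and suppose that $\hat f=f\circ\Phi$ is differentiable. Then $\hat f$ has an optimum in no neighbourhood of which it is WQSC. If $\Phi$ is also an open map, every optimum of $\hat f$ has this property.*

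*Proof.* Take $f$ from Theorem 14 with $H=1/2$ and $f^*=0$. The set of optima of $\hat f$ is $\Phi^{-1}(X^*)$.

Suppose that $\hat f$ is WQSC near an optimum $u_0$. By (2), $\sqrt f$ is Lipschitz, so $\hat f^{1/2}$ is Lipschitz near $u_0$. This gives $\|\nabla\hat f\|^2\le2L'\hat f$ near $u_0$, for some $L'$. By Proposition 2(i) and the local part of Theorem 5, every optimum of $\hat f$ close to $u_0$ is joined to $u_0$ by a path of optima with Hölder exponent above $1/2$. Its image under $\Phi$ has the same exponent and lies in a $1/2$-snowflake, so it is constant. Thus $\Phi$ is constant on $\Phi^{-1}(X^*)$ near $u_0$.

If this happened at every optimum, countably many such neighbourhoods would cover $\Phi^{-1}(X^*)$. By surjectivity $X^*$ would be countable, which is false. If $\Phi$ is open, it cannot happen at any optimum, because $X^*$ has no isolated points. $\square$

## B NECESSITY OF WQSC FROM A SINGLE STEP SIZE

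Theorem 9 of [CLC] assumes that $X^*$ is convex and that the contraction is proportional to $\eta$ for all small $\eta$. On $\mathbb R^n$, both assumptions can be replaced by a single inequality. In particular, Theorem 5 applies under the contraction hypothesis of that theorem, without convexity.

**Proposition 16.** *Let $f:\mathbb R^n\to\mathbb R$ be $L$-smooth and attain its minimum. Suppose that, for one step size $\eta>0$ and some $c$ with $3\eta^2L^2<c\le1$,*

$$\delta(\tilde x)^2\le(1-c)\delta(x)^2\quad\text{for all }x.$$

*Then $f$ is WQSC.*

*Proof.* Put $s=\eta L<1$ and fix $y$. The map $x\mapsto y+\eta\nabla f(x)$ is a contraction, so there is an $x$ with $\tilde x=y$. Let $g=\nabla f(x)$, so that $\|g\|\le L\delta(x)$. For any projection $y_p$,

$$\delta(x)^2\le\|x-y_p\|^2=\delta(y)^2+2\eta\langle g,y-y_p\rangle+\eta^2\|g\|^2.$$

Hence $2\eta\langle g,y-y_p\rangle\ge(c-s^2)\delta(x)^2$. We also have $\|\nabla f(y)-g\|\le sL\delta(x)$ and $\delta(y)\le\delta(x)$. Therefore

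$$2\eta\langle\nabla f(y),y-y_p\rangle\ge(c-3s^2)\delta(y)^2,$$

and Proposition 2(ii) applies. $\square$

The constant $3$ cannot be replaced by an arbitrarily small one. Gradient descent can even contract distances at every step size up to $1/L$ without WQSC.

**Proposition 17.** *There are a $3$-smooth function $f:\mathbb R^2\to\mathbb R$ and a constant $c_0>0$ such that*

$$\delta(\tilde x)^2\le(1-c_0\eta^2)\delta(x)^2\quad\text{for all }x\text{ and all }\eta\in(0,1/2],$$

*but no function with the same set of optima is WQSC.*

*Proof.* Let $K=\{x:x_2\le0,\ \|x\|\ge1\}$ and $\delta=\operatorname{dist}(\cdot,K)$. Both $(1,0)$ and $(-1,0)$ are projections of the origin. Adding (3) for these two points gives $2(f(0)-f^*)\le-\mu$. So $K$ is not the set of optima of a WQSC function.

Let $y\notin K$ be nonzero. Its projection is $y/\|y\|$ if $y_2\le0$, and $(y_1,0)$ if $|y_1|\ge1$. Otherwise it is whichever of $(\pm1,0)$ is nearer. So projections are unique except at the points $(0,y_2)$ with $y_2\ge0$. There, $\delta(y)=\sqrt{1+y_2^2}$ and the convex hull of the projections is at distance $y_2$ from $y$. It follows that, whenever $\|y\|\ge1/16$, every convex combination $z$ of projections of $y$ satisfies $\|y-z\|\ge\delta(y)/17$.

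Apply Lemma 7 with $h=0$ and $t=1/2$. Write $g=\nabla f_{1/2}(x)$ and let $y$ be the associated maximizer, so that $\delta(x)\le\delta(y)$. We claim that

$$\|g\|\ge\delta(x)/17\quad\text{when }\|x\|\ge1/8.$$

If $\|y\|\ge1/16$, this follows from $g=y-z$. Otherwise $\|g\|=2\|y-x\|\ge1/8$, while $\delta(x)\le17/16$.

Put $x'=x-\eta g$. For $\eta\le1/2$, Lemma 7(iii) gives $\delta(x')^2\le\delta(x)^2-\frac\eta2\|g\|^2$. Thus $\delta(x')\le\delta(x)$ everywhere, and $\delta(x')\le(1-\eta/1156)\delta(x)$ when $\|x\|\ge1/8$. Applied at the origin with the projections $(\pm1,0)$, Lemma 7(iii) also shows that $\nabla f_{1/2}(0)=0$.

We remove this critical point by a small tilt. Let $\chi$ be a $C^\infty$ function supported in $\{\|x\|\le1/2\}$, with $\chi(x)=x_2$ for $\|x\|\le1/8$. Set $f=f_{1/2}+\varepsilon\chi$. On the support of $\chi$ we have $\delta\ge1/2$ and $f_{1/2}\ge1/8$. So for small $\varepsilon\in(0,1/2]$, the function $f$ is $3$-smooth, its set of optima is $K$, and $\varepsilon\|\nabla\chi\|\le\delta/2312$ everywhere. For $\|x\|\ge1/8$, this gives

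$$\delta(\tilde x)\le(1-\eta/2312)\delta(x).$$

For $\|x\|<1/8$, we have $\|g\|\le2\|x\|$, so $\|x'\|\le1/4$. Also $\tilde x=x'-(0,\eta\varepsilon)$, so the vertical segment from $x'$ to $\tilde x$ lies in the disc of radius $1/2$. In that disc,

$$\delta(u)^2=\begin{cases}(1-|u_1|)^2+u_2^2,&u_2\ge0,\\(1-\|u\|)^2,&u_2\le0.\end{cases}$$

In both cases the derivative with respect to $u_2$ is at least $2|u_2|$, for $u_2\ne0$. The integral of $2|u_2|$ over any interval of length $\eta\varepsilon$ is at least $\eta^2\varepsilon^2/2$. Since $\delta(x)^2\le2$,

$$\delta(\tilde x)^2\le\delta(x')^2-\frac{\eta^2\varepsilon^2}2\le\Big(1-\frac{\eta^2\varepsilon^2}4\Big)\delta(x)^2.$$

The result follows with $c_0=\min\{\varepsilon^2/4,\,1/2312\}$. $\square$
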